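# Minimax sample sizes for verifying geometric margin conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast learning rates for classifiers with regular decision boundaries rest on a geometric margin condition. We ask how many noiseless labelled samples in $[0,1]^d$ are needed to check this condition. If the boundaries have $m$ degrees of freedom at scale $\varepsilon$, the known learning rates correspond to $m/\eta$ samples for accuracy $\eta$. We show that telling an empty margin from one that contains mass $\eta$ takes of order $m^{1/2}/\eta$ samples for Hölder boundaries and $m^{d/(d+1)}/\eta$ for convex-Lipschitz boundaries. For Barron boundaries it takes $m/\eta$, up to a logarithm. The first two exponents come from Helly numbers. We also find the cost of tolerating some mass in the margin, and the finest scale at which a margin exponent can be checked. These results are sharp up to constants for the Hölder class and up to one logarithm for the other two classes.

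## 1 Introduction

Can a finite sample tell us that a classification problem has a margin? García and Petersen (2025a) prove minimax lower bounds for learning when little mass lies near the decision boundary. They motivate this assumption by fitting classifiers to image data and observing that few samples fall near the fitted boundary. However, a flexible boundary can be threaded through the gaps of a finite sample. An empty band may therefore be a feature of the sample and not of the distribution. We determine how many samples it takes to tell the two apart, for the three classes of boundaries in their paper.

### 1.1 Statistical framework for testing a margin

Let $d\ge2$, $k:=d-1$, $\mathcal X:=[0,1]^d$ and $\Lambda:=\mathcal X\times\{0,1\}$. We write $x=(z,x_d)$ with $z\in[0,1]^k$, and $|\cdot|$ for the Euclidean norm. Points with label $1$ are called positive and points with label $0$ negative.

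Fix a class $\mathscr C\subset C([0,1]^k;[0,1])$. For $b\in\mathscr C$ and $t>0$, let $h_b(x):=\mathbb 1_{b(z)\le x_d}$ and
$$B_t^b:=\{x\in\mathcal X\mid \operatorname{dist}(x,\operatorname{graph}b)\le t\},\qquad E_t^b:=\{(x,y)\in\Lambda\mid h_b(x)\ne y\text{ or }x\in B_t^b\}.$$
We say that $b$ *$t$-separates* the labelled points outside $E^b_t$. For a law $P$ on $\Lambda$ and an iid sample $(x_i,y_i)_{i=1}^n$ from $P$, define
$$\Delta_P(t):=\inf_{b\in\mathscr C}P(E_t^b),\qquad T_n(t):=\min_{b\in\mathscr C}\#\{i\le n\mid (x_i,y_i)\in E_t^b\}.$$
Thus $\Delta_P$ describes the best margin that the distribution allows, and $T_n$ describes the margin seen after fitting a boundary.

**Remark 1.** The following elementary facts are used throughout.

(a) The function $b$ $t$-separates $(x,1)$ exactly when the closed ball of radius $t$ about $x$ in $[0,1]^k\times\mathbb R$ lies strictly above the graph. For $(x,0)$ the ball must lie strictly below. This condition is open in $b$, so $T_n$ is a minimum over a countable set and is measurable.

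(b) Suppose $b$ $t$-separates $(x,y)$ and $s<t$. Then $b$ $(t-s)$-separates $(x',y)$ whenever $|x-x'|\le s$. Also, $b'$ $(t-s)$-separates $(x,y)$ whenever $\|b-b'\|_\infty\le s$.

(c) If $b$ is $1$-Lipschitz, then $\operatorname{dist}(x,\operatorname{graph}b)\ge|x_d-b(z)|/\sqrt2$.

Let $\mathcal P_{\mathscr C}$ be the set of laws $P_{b,\mu}$ of $(x,h_b(x))$, where $b\in\mathscr C$ and $x\sim\mu$ has a bounded density. Fix a constant $A\ge5$. For $\varepsilon>0$ and $0\le\delta<\eta\le1$, we test
$$H_0:=\{P_{b,\mu}\in\mathcal P_{\mathscr C}\mid \mu(B^b_{A\varepsilon})\le\delta\}\quad\text{against}\quad H_1:=\{P\in\mathcal P_{\mathscr C}\mid\Delta_P(\varepsilon)\ge\eta\}.\tag{1}$$
The alternative is stated through $\Delta_P$ because $P$ need not determine $b$. We denote by $\mathcal N(\mathscr C)$ the least $n\ge1$ for which some possibly randomized test errs with probability at most $1/4$ on every law in $H_0\cup H_1$. The ratio $\kappa:=\delta/\eta$ is the *tolerance*. The case $\kappa=0$ is that of an empty margin.

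### 1.2 Conditions

The first condition is the one to be verified. The other two are properties of $\mathscr C$.

**C1) Geometric margin.** The pair $(b,\mu)$ has margin exponent $\gamma>0$ with constant $C$ if $\mu(B_t^b)\le Ct^\gamma$ for all $t>0$. The constant $C$ is fixed in advance. With $\delta=C(A\varepsilon)^\gamma$, the hypothesis $H_0$ is this inequality at one scale.

**C2) Complexity $m\ge1$ at scale $\varepsilon$.** For every $P\in\mathcal P_{\mathscr C}$ and $0<\eta\le\Delta_P(\varepsilon)$, there is a family of at most $e^m$ sets, each of probability at least $\eta/2$, such that every $E^b_{2\varepsilon}$ with $b\in\mathscr C$ contains one of them.

**Remark 2.** If $\mathscr C$ contains a uniform $\varepsilon$-net of size at most $e^m$, then C2 holds. By Remark 1(b), one can take the sets $E_\varepsilon^{b'}$ with $b'$ in the net.

**C3) Helly number $r\ge2$.** For every $t>0$, a finite subset of $\Lambda$ is $t$-separated by some $b\in\mathscr C$ whenever each of its subsets of at most $r$ points is.

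### 1.3 Function classes

All functions below map $[0,1]^k$ into $[0,1]$, and $K\ge1$. To each class we attach an exponent $p$.

- **Hölder continuous functions.** For $\alpha\in(0,1]$, the class $\mathcal H_{\alpha,K}$ is defined by $|b(z)-b(z')|\le K|z-z'|^\alpha$. The union $\mathcal H_\alpha:=\bigcup_K\mathcal H_{\alpha,K}$ is the Hölder class of García and Petersen (2025a). Here $p:=d-1$.

- **Barron regular functions.** The class $\mathcal B_K$ consists of the functions $b(z)=c+\int_{\mathbb R^k}(e^{iz\cdot\xi}-1)F(\xi)\,d\xi$ with $|c|\le K$ and $\int\|\xi\|_1|F(\xi)|\,d\xi\le K$. Here $p:=2(d-1)/(d+1)$.

- **Convex-Lipschitz functions.** The class $\mathcal C_K$ consists of the convex $K$-Lipschitz functions. Here $p:=(d-1)/2$.

### 1.4 Previous works and our contribution

Upper bounds for learning under C1 appear in Steinwart and Christmann (2008), Kim et al. (2021) and García and Petersen (2025b). The lower bounds of García and Petersen (2025a) have the form $n^{-\gamma/(\gamma+p)}$ for all three classes. In this form, accuracy $\eta=\varepsilon^\gamma$ costs $\varepsilon^{-p}/\eta$ samples. These works take the margin as given.

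The comparison of testing with learning goes back to Goldreich et al. (1998). For arbitrary marginals, Blais et al. (2021) show that testing membership in many classes costs as much as learning, up to a logarithm, while monotone functions and juntas are polynomially cheaper. Chen et al. (2026) remove the logarithm for halfspaces. Berman et al. (2019) test convexity of planar figures under the uniform distribution, and Chakraborty et al. (2013) use Helly-type theorems to test clusterability. Kong and Valiant (2018) estimate the accuracy of the best linear model before it can be learned. For discrete identity testing, Canonne et al. (2022) determine the cost of tolerance up to a logarithm.

In (1), the labels come from $\mathscr C$ under both hypotheses, and only the margin is in question. We know of no earlier minimax result for this problem over these classes. We obtain the following.

- For Hölder boundaries, an empty margin can be verified with $\asymp\varepsilon^{-(d-1)/2}/\eta$ samples, for every $\alpha$. For $\mathcal H_\alpha$ we determine the sample size up to constants at every small tolerance, including a logarithmic factor.

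- For Barron boundaries, the sample size is $\varepsilon^{-2(d-1)/(d+1)}/\eta$ up to a logarithm, even for an empty margin. There is no polynomial saving over learning. In the plane, verification is thus harder for this class than for the larger Lipschitz class.

- For convex-Lipschitz boundaries, an empty margin can be verified with $\asymp\varepsilon^{-\frac{d(d-1)}{2(d+1)}}/\eta$ samples.

The polynomial savings disappear as the tolerance grows to a constant. As a result, $n$ samples can check C1 down to the scale $n^{-1/(\gamma+p)}$ and, up to a logarithm, no further.

## 2 Main results

The lower bound applies to any class with many independent obstructions to a margin, each of which disappears when one of its points is removed.

**Construction 3.** Let $A\varepsilon\le1/4$ and $r\ge2$. Suppose we are given $m$ disjoint *cells*, each consisting of $r$ labelled points called *sites*. The ball of radius $\varepsilon/8$ about each site lies in $\mathcal X$, and the following hold.

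- **Obstruction.** No $b\in\mathscr C$ $(\varepsilon/2)$-separates a whole cell.
- **Removal.** For every set $U$ of sites there is $b_U\in\mathscr C$, with $b_U\le1/2$, that $(\varepsilon/4)$-separates $U$. Moreover, $b_U$ $(2A\varepsilon)$-separates every site of $U$ whose cell is not contained in $U$.

**Theorem 4.** *Suppose Construction 3 holds, $m$ is sufficiently large and $\eta$ is sufficiently small. Then*
$$\mathcal N(\mathscr C)\gtrsim\frac1\eta\left(m^{1-1/r}+\frac{m\,\kappa^{1/(r-1)}}{\log\left(2+m\kappa^{r/(r-1)}\right)}\right).\tag{2}$$
*The thresholds and the implied constant depend only on $r$.*

The upper bound uses a simple test: fit a boundary, and reject $H_0$ if $T_n(2\varepsilon)>4n\delta$.

**Theorem 5.** *Assume C2 and write $T_n:=T_n(2\varepsilon)$.*

*i) If $\kappa<1/16$, then $\mathcal N(\mathscr C)\le\lceil64m/\eta\rceil$.*

*ii) Assume also C3. For every $P\in\mathcal P_{\mathscr C}$, $n\ge1$ and $u>0$, with probability at least $1-4e^{-u}$,*
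$$\Delta_P(\varepsilon)\lesssim\frac{(T_n+u)+m^{1-1/r}(T_n+u)^{1/r}}{n}.\tag{3}$$
*If $\kappa$ is sufficiently small, then*
$$\mathcal N(\mathscr C)\lesssim\frac1\eta\left(m^{1-1/r}+m\,\kappa^{1/(r-1)}\right).\tag{4}$$
*The threshold and the implied constants depend only on $r$.*

The usual covering argument for margin bounds (see Bartlett, 1998) gives $(T_n+m+u)/n$ in place of (3). Inequality (3) is stronger when $T_n+u$ is much smaller than $m$. It bounds the loss of the best boundary, which need not be the fitted one.

We prove both theorems in Appendix B. For Theorem 4, we put random weights on the sites so that complete cells are common under one prior and rare under the other, while low-order moments agree. For Theorem 5, a larger sample contains many disjoint obstructions of size at most $r$, and enough of them survive subsampling.

We now apply the theorems to the classes of Section 1.3.

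**Corollary 6.** *Let $m:=\varepsilon^{-p}$, and let $\varepsilon,\eta>0$ and $\kappa\ge0$ be sufficiently small. Thresholds and implied constants depend only on $d$, $K$ and $A$.*

*i) For the Hölder class,*
$$\mathcal N(\mathcal H_\alpha)\asymp\frac1\eta\left(\sqrt m+\frac{m\kappa}{\log(2+m\kappa^2)}\right).\tag{5}$$
*For $\mathcal H_{\alpha,K}$ the same lower bound holds, and the upper bound holds with the logarithm replaced by $1$.*

*ii) For the Barron class,*
$$\frac{m}{\eta\log m}\lesssim\mathcal N(\mathcal B_K)\lesssim\frac m\eta .$$

*iii) For the convex-Lipschitz class,*
$$\frac1\eta\left(m^{\frac d{d+1}}+\frac{m\kappa^{1/d}}{\log(2+m\kappa^{(d+1)/d})}\right)\lesssim\mathcal N(\mathcal C_K)\lesssim\frac1\eta\left(m^{\frac d{d+1}}+m\kappa^{1/d}\right).$$

*All upper bounds hold for every $\eta\le1$.*

The last result treats C1 at all scales together.

**Corollary 7.** *Let $\mathscr C$ be one of these classes, $\gamma>0$ and $C\ge4^\gamma$, and let $C'$ be a sufficiently large constant. Let $\mathcal N_\gamma(\varepsilon)$ be the sample size needed to test, within $\mathcal P_{\mathscr C}$, condition C1 against*
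$$\Delta_P(t)\ge C't^\gamma\quad\text{for some }t\ge\varepsilon.$$
*Then, as $\varepsilon\to0$,*
$$\frac{\varepsilon^{-(\gamma+p)}}{\log(1/\varepsilon)}\lesssim\mathcal N_\gamma(\varepsilon)\lesssim\varepsilon^{-(\gamma+p)}.$$
*For $\mathcal H_\alpha$ the lower bound is attained. The finest scale that $n$ samples can check is then of order $(n\log n)^{-1/(\gamma+d-1)}$.*

At the scale $n^{-1/(\gamma+p)}$, condition C1 allows mass of order $n^{-\gamma/(\gamma+p)}$ near the boundary. So the exponents of García and Petersen (2025a) also measure how much of their assumption is observable.

**Remark 8.** The results have the following limitations.

1. A gap of one logarithm remains for $\mathcal B_K$. It also remains for $\mathcal C_K$ and $\mathcal H_{\alpha,K}$ when the tolerance term dominates.
2. As in García and Petersen (2025a), densities are bounded but have no common bound. Further assumptions on $\mu$ may lower the sample size.
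3. The dimension is fixed, and we do not study the cost of computing $T_n$.

**Remark 9.** Sampling from a matching of violations is the method of Fischer et al. (2002) for monotonicity. Gottlieb et al. (2014) use conflict graphs for Lipschitz classifiers. Moment matching of Poisson mixtures, and the gain of a logarithm by signed weights, come from support estimation (Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2019). The Barron lower bound adapts the support-size reduction of Blais et al. (2021). The Fourier estimate for bumps and the use of affine cuts of a paraboloid follow García and Petersen (2025a).

## A Auxiliary results

Write $[w]$ for the unit mass at $w$ and $\|\sigma\|$ for the total variation norm of a signed measure. For $\sigma$ on $[0,\infty)^r$, let $\mathsf P\sigma:=\int\bigotimes_{i=1}^r\mathrm{Poi}(w_i)\,\sigma(dw)$.

**Lemma 10.** *For each $r\ge1$ there is $c_1\ge1$ with the following property. Let $L\ge2$ be an integer, $0<a\le1$ and $\lambda:=a/(16L)$. There are probability measures $\pi_0,\pi_1$ on $[0,\infty)^r$ such that, with $F:=(0,\infty)^r$,*

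1. *$\pi_1(\{(\lambda,\dots,\lambda)\})\ge1/c_1$;*
2. *$\int\|w\|_1\,d\pi_i\le c_1\lambda$ for $i=0,1$;*
3. *$\pi_0(F)\le c_1a^r$ and $\int_F\|w\|_1\,d\pi_0\le c_1\lambda a^{r-1}$;*
4. *$\|\mathsf P\pi_0-\mathsf P\pi_1\|\le c_1\lambda^r2^{-L}$.*

*If $r\ge2$, then for every $\lambda>0$ there are also measures satisfying 1–4 with $a=0$ and $L=0$.*

*Proof.* Let $I:=[1/(16L),L/16]$. By the extremal property of Chebyshev polynomials, every polynomial $q$ of degree less than $L$ satisfies
$$|q(\lambda)|\le\left(\frac{L+1}{L-1}\right)^L\sup_I|q|\le9\sup_I|q|.$$
The Hahn–Banach and Riesz theorems give a signed measure $\omega$ on $I$ with $\|\omega\|\le9$ and $\int q\,d\omega=q(\lambda)$ for all such $q$. Put
$$\sigma:=[\lambda]-[0],\qquad\tau:=\int_I\frac\lambda w\,([w]-[0])\,\omega(dw).$$
Both have total mass zero. Moreover, $\|\tau\|\le18a$ and $\int w\,d|\tau|\le9\lambda$. Using positive and negative parts, define
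$$\pi_1:=\frac{(\sigma^{\otimes r})_++(\tau^{\otimes r})_-}{Z},\qquad\pi_0:=\frac{(\sigma^{\otimes r})_-+(\tau^{\otimes r})_+}{Z},$$
where $Z:=(2^r+\|\tau\|^r)/2\in[1,18^r]$.

The restriction of $\sigma^{\otimes r}$ to $F$ is the unit mass at $(\lambda,\dots,\lambda)$. Items 1–3 follow from this and from
$$\|\tau^{\otimes r}\|\le(18a)^r,\quad\int\|w\|_1\,d|\sigma|^{\otimes r}=r2^{r-1}\lambda,\quad\int\|w\|_1\,d|\tau|^{\otimes r}\le9r\lambda(18a)^{r-1}.$$

For item 4, write $\mathrm{Poi}(w)=\sum_{j\ge0}w^jD^{*j}/j!$ with $D:=[1]-[0]$, so that $\|D^{*j}\|\le2^j$. Then
$$\mathsf P(\sigma-\tau)=\lambda\sum_{j\ge1}\frac{D^{*j}}{j!}\left(\lambda^{j-1}-\int w^{j-1}d\omega\right).$$
The terms with $j\le L$ vanish. Hence
$$\|\mathsf P(\sigma-\tau)\|\le20\lambda\sum_{i\ge L}\frac{(L/8)^i}{i!}\le40\lambda2^{-L}.$$
Since $\|\mathrm{Poi}(w)-[0]\|\le2w$, both $\mathsf P\sigma$ and $\mathsf P\tau$ have norm at most $18\lambda$. Telescoping the difference $(\mathsf P\sigma)^{\otimes r}-(\mathsf P\tau)^{\otimes r}$ gives item 4. For the last assertion, take $\tau:=0$. ∎

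**Lemma 11.** *Let $\nu_0,\nu_1$ be random finite measures on $\Lambda$ of total mass at least $R$. Suppose that $\nu_i/\nu_i(\Lambda)$ belongs to hypothesis $i$ with probability at least $0.9$. Suppose also that the mixed Poisson processes with intensities $\nu_0,\nu_1$ have total variation distance at most $0.1$. Then every test with errors at most $1/4$ uses more than $R/100$ samples.*

*Proof.* Suppose a test uses $n\le R/100$ samples. By Chebyshev's inequality, the process has fewer than $n$ points with probability at most $0.02$. Otherwise, order its points at random and apply the test to the first $n$. Given the intensity, these are iid from its normalization. Each error probability is then at most $0.25+0.1+0.02$. But the two error probabilities must sum to at least $0.9$. ∎

**Lemma 12.** *For each integer $L\ge1$ there is $g:\mathbb N_0\to\mathbb R$, with $g(0)=0$ and $|g|\le16^L$, such that $G(w):=\mathbb E\,g(\mathrm{Poi}(w))$ is nondecreasing and*
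$$\tfrac1{18}\min\{1,Lw\}\le G(w)\le1\qquad\text{for all }w\ge0.$$

*Proof.* The Laguerre polynomials $\mathcal L_j(w)=\sum_i\binom ji(-w)^i/i!$ are orthonormal for $e^{-w}dw$ on $[0,\infty)$. Let $S:=\sum_{j<L}\mathcal L_j$ and $q:=S^2/L$. Define $g(0):=0$ and $g(i+1)-g(i):=q^{(i)}(0)$.

Then $G'(w)=e^{-w}q(w)\ge0$ and $\int_0^\infty G'=1$. For $w\le1/(3L)$ and $j<L$, we have $|\mathcal L_j(w)-1|\le e^{jw}-1\le1/2$. So $G'\ge L/6$ on this interval, which gives the bounds on $G$.

Finally, $|S^{(i)}(0)|\le2^L$, so $|q^{(i)}(0)|\le2^i4^L$. As $\deg q\le2L-2$, we get $|g|\le16^L$. ∎

Petersen and Voigtlaender (2021) prove the next estimate with an additional logarithm, and a version without it is stated by Lu and Huang (2025). We include a proof by Maurey's method, in the manner of Carl (1985).

**Lemma 13.** *For $\varepsilon\le1$, the class $\mathcal B_K$ contains a uniform $\varepsilon$-net of log-cardinality $O(\varepsilon^{-2k/(k+2)})$.*

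*Proof.* We first treat the convex hull $V$ of at most $D$ vectors in $[-1,1]^D$. Let $1\le s\le D$ be an integer and $\ell:=\log(eD/s)$. We claim that
$$V\text{ has an }\ell_\infty\text{-net of radius }\rho:=2\sqrt{\ell/s}\text{ and log-cardinality }O(s\ell).\tag{6}$$
Given $f\in V$, let $\bar f$ be the average of $s$ independent random vertices with mean $f$. Round $(f-\bar f)/\rho$ towards zero to an integer vector $u$. By Hoeffding's inequality,
$$\mathbb E\|u\|_1\le D\sum_{j\ge1}2e^{-2j^2\ell}\le s.$$
Hence $f$ is within $\rho$ of some $\bar f+\rho u$ with $\|u\|_1\le s$. There are at most $\binom{D+s}{s}\binom{2D+s}{s}$ such vectors, which proves (6). Any net can be moved inside the set it covers by doubling its radius.

Next, take $\chi\in C_c^\infty((-\pi,\pi)^k)$ equal to $1$ on $[0,1]^k$. Up to a constant factor, the Fourier coefficients of $\chi(z)(e^{iz\cdot\xi}-1)$ are $\hat\chi(l-\xi)-\hat\chi(l)$, and
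$$\sum_{l\in\mathbb Z^k}(1+|l|)\,|\hat\chi(l-\xi)-\hat\chi(l)|\lesssim|\xi|.$$
This follows from the mean value theorem for $|\xi|\le1$ and from the triangle inequality otherwise. Thus each $b\in\mathcal B_K$ is the restriction of a Fourier series with $\sum_l(1+|l|)|a_l|\lesssim1$.

Taking real parts gives $b=\sum_{j\ge0}b_j$ with $b_j\in c2^{-j}V_j$. Here $V_j$ is the convex hull of $\pm\cos(l\cdot z)$ and $\pm\sin(l\cdot z)$ for $\|l\|_\infty\le2^j$. By Bernstein's inequality, the uniform norm on the span of $V_j$ is at most twice the maximum over a grid of $O(2^{jk})$ points. So (6) applies to $V_j$ with $2^{jk}\le D_j\lesssim2^{jk}$.

Fix $J\ge1$ and put $e_J:=2^{-J(1+k/2)}$. We cover the blocks as follows.

- For $j=J-i$ with $0\le i\le J$, use $s=D_j$ and then subdivide each cube of the net by the factor $2^{i(2+k/2)}$. The error in $b_j$ is $O(2^{-i}e_J)$, and the log-cardinality is $O((1+i)2^{(J-i)k})$.
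- For $j=J+i$ with $1\le i\le Jk$, use $s=2^{Jk-i}$. The error is $O(\sqrt i\,2^{-i/2}e_J)$, and the log-cardinality is $O(i2^{Jk-i})$.
- Omit the remaining blocks, with total error $O(2^{-J-Jk})$.

Summing gives radius $O(e_J)$ and log-cardinality $O(2^{Jk})$. ∎

## B Proofs of Theorems 4 and 5

### B.1 Proof of Theorem 4

Take $\pi_0,\pi_1$ from Lemma 10, with parameters to be chosen below. Set
$$c_2:=320c_1^2,\qquad R:=\frac{m\lambda}{16c_1\eta},$$
and assume $\eta\le1/c_2$. Let $U_{ji}$ be uniform on the ball of radius $\varepsilon/8$ about site $i$ of cell $j$, with the label of that site. Let $U_\infty$ be uniform on $[0,1]^k\times[3/4,1]$, with label $1$.

Draw $W_1,\dots,W_m$ independently, all from $\pi_0$ or all from $\pi_1$, and define
$$\nu:=\sum_{j,i}W_{ji}U_{ji}+R\,U_\infty,\qquad P:=\nu/\nu(\Lambda).\tag{7}$$
Let $U$ be the set of sites with positive weight. By the removal property and Remark 1(b), $P=P_{b_U,\mu}\in\mathcal P_{\mathscr C}$, where $\mu$ is its marginal. Under either prior, Markov's inequality gives, with probability at least $0.95$,
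$$\sum_j\|W_j\|_1\le20c_1m\lambda=c_2\eta R\le R.\tag{8}$$

**The alternative.** Under $\pi_1$ and for large $m$, at least $m/(2c_1)$ cells have $W_j=(\lambda,\dots,\lambda)$, with probability at least $0.95$. If some $b$ $\varepsilon$-separated one point from each ball of a cell, it would $(7\varepsilon/8)$-separate the cell. This contradicts the obstruction property. Thus $E^b_\varepsilon$ contains a whole labelled ball from every cell. Together with (8), this gives
$$\Delta_P(\varepsilon)\ge\frac{m\lambda/(2c_1)}{2R}\ge\eta$$
with probability at least $0.9$.

**The null.** Under $\pi_0$, the cells contained in $U$ have total weight at most $20c_1m\lambda a^{r-1}=c_2a^{r-1}\eta R$, with probability at least $0.95$. Suppose $c_2a^{r-1}\le\kappa$. The removal property and (8) then give, with probability at least $0.9$,
$$\mu(B_t^{b_U})\le\begin{cases}0&\text{if }t\le\varepsilon/8,\\ \delta&\text{if }t\le A\varepsilon,\\ c_2\eta&\text{if }t\le1/4.\end{cases}\tag{9}$$
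In particular, $P\in H_0$.

**Choice of parameters.** The Poisson process with intensity (7) is generated from the counts of its components by the same rule under both priors. So the two mixed processes have distance at most $c_1m\lambda^r2^{-L}$. Whenever this is at most $0.1$, Lemma 11 gives $\mathcal N(\mathscr C)\gtrsim m\lambda/\eta$.

The choice $a=L=0$ and $\lambda=(10c_1m)^{-1/r}$ gives the first term of (2). For $\kappa>0$, the choice
$$a=(\kappa/c_2)^{1/(r-1)},\qquad L=\lceil\log_2(4+10c_1ma^r)\rceil,\qquad\lambda=a/(16L)$$
gives the second. ∎

### B.2 Proof of Theorem 5

Under $H_0$, the statistic $T_n$ is at most the number of samples in $B^b_{A\varepsilon}$. By Markov's inequality, $T_n>4n\delta$ has probability at most $1/4$.

Now let $0<\eta\le\Delta_P(\varepsilon)$ and $N\ge32m/\eta$. Chernoff's inequality and a union bound over the family in C2 give
$$\mathbb P(T_N<N\eta/4)\le e^{m-N\eta/16}\le e^{-N\eta/32}.\tag{10}$$
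This proves i).

For ii), set
$$N:=\max\{n,\lceil32m/\eta\rceil\},\qquad\theta:=\frac{n\eta}{r2^{r+3}33^{r-1}}\min\left\{1,\frac{n\eta}m\right\}^{r-1}.$$
In a sample of size $N$, choose a maximal family of disjoint subsets that have at most $r$ points and cannot be $2\varepsilon$-separated. By C3, the points outside its union can be $2\varepsilon$-separated. The family therefore has at least $T_N/r$ members.

Retain each sample point independently with probability $q:=n/(2N)$. The members of the family survive independently, each with probability at least $q^r$. If $T_N\ge N\eta/4$, the expected number of survivors is at least $q^rN\eta/(4r)\ge2\theta$. Fewer than $\theta$ then survive with probability at most $e^{-\theta/4}$. Every $b\in\mathscr C$ fails on at least one point of each survivor.

The retained sample is distributed as the first $J$ terms of an iid sequence, where $J\sim\mathrm{Bin}(N,q)$ is independent of that sequence. Since $\mathbb P(J\le n)\ge1/2$ and $T_j$ is nondecreasing in $j$,
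$$\tfrac12\,\mathbb P(T_n<\theta)\le\mathbb P(T_J<\theta)\le e^{-N\eta/32}+e^{-\theta/4}\le2e^{-\theta/4}.\tag{11}$$

To prove (3), we may assume $\Delta_P(\varepsilon)>0$ and take $\eta=\Delta_P(\varepsilon)$. By (11), $\theta\le\max\{T_n,4u\}$ with probability at least $1-4e^{-u}$. Solving for $\eta$ gives (3).

Under $H_1$, inequality (11) shows that the test rejects with probability at least $3/4$ once $\theta\ge12$ and $\theta>4n\delta$. For small $\kappa$, both hold when $n$ is a sufficiently large multiple of the right-hand side of (4). ∎

## C Proof of Corollary 6

Throughout this appendix, $v:=4A\varepsilon$. For a $1$-Lipschitz boundary, Remark 1(c) shows that a vertical gap of $\varepsilon/2$ on the correct side gives $(\varepsilon/4)$-separation. Likewise, a gap of $v$ gives $(2A\varepsilon)$-separation.

### C.1 Hölder class

Partition $[0,1]^k$ into $M\asymp\varepsilon^{-k}$ equal cubes $Q$ of diameter at most $\varepsilon$. The first three steps apply to both $\mathcal H_{\alpha,K}$ and $\mathcal H_\alpha$.

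**Complexity.** Call the sets $\{(x,1)\mid z\in Q,\ x_d<s\}$ and $\{(x,0)\mid z\in Q,\ x_d>s\}$ *segments*. If $(x,1)\in E^b_\varepsilon$, then Remark 1(a) shows that every positive point of smaller height over the same cube lies in $E^b_{2\varepsilon}$. The symmetric statement holds for negative points.

Thus, if $P(E^b_\varepsilon)\ge\eta$, the set $E^b_{2\varepsilon}$ contains $2M$ segments, one per cube and label, of total mass at least $\eta$. Since $\mu$ has a density, we can shrink them so that each mass is a multiple of $\eta/(4M)$ and the total is $\eta/2$. We always take the smallest segment of a given mass. There are at most $\binom{4M-1}{2M}\le e^{3M}$ resulting unions, so C2 holds with complexity $3M$.

**Helly number.** The class is closed under finite maxima and minima. If $b_{ij}$ $t$-separates the positive point $i$ and the negative point $j$, then $\min_i\max_jb_{ij}$ $t$-separates all the points. If only one label occurs, a single minimum or maximum suffices. So C3 holds with $r=2$.

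**Construction.** Choose $\asymp\varepsilon^{-k}$ points $z_j\in[1/4,3/4]^k$ at mutual distance at least $2kv$. Cell $j$ consists of the positive site $(z_j,1/4+\varepsilon/2)$ and the negative site $(z_j,1/4-\varepsilon/2)$. Their closed $(\varepsilon/2)$-balls meet, which gives the obstruction property.

Given $U$, let $\beta_j=1$ if $U$ contains only the negative site of cell $j$. Let $\beta_j=-1$ if it contains only the positive site, and $\beta_j=0$ otherwise. Then
$$b_U(z):=\tfrac14+\sum_j\beta_j\,(v-|z-z_j|/k)_+$$
is $(1/k)$-Lipschitz, belongs to $\mathcal H_{\alpha,1}$ and has the removal property.

Theorems 4 and 5 now give i), except for the logarithm in the upper bound of (5).

**The logarithmic gain.** Let $\mathscr C=\mathcal H_\alpha$. If $M\kappa^2\le2$, then (4) suffices. Otherwise set
$$L:=\left\lceil\tfrac1{16}\log_2(M\kappa^2)\right\rceil,\qquad n:=\frac{c_3M\kappa}{\eta L},$$
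where $c_3$ is a large constant. Then
$$n\delta=c_3M\kappa^2/L\gtrsim c_32^{8L}.\tag{12}$$
We use a Poisson sample of intensity $nP$. It can be simulated from $\lceil20n\rceil$ observations, except with probability at most $0.05$.

For a negative point $x$ over $Q$, call a positive point $x'$ a *partner* if $\operatorname{dist}(z',Q)\le3\varepsilon$ and $x_d'\le x_d+2\varepsilon$. Let
$$V_0:=\{(x,1)\mid x_d\le\varepsilon\}\cup\{(x,0)\mid x_d\ge1-\varepsilon\}.$$
We use two statistics.

- $Z$ counts the sample points that lie in $V_0$, or are negative and have a partner in the sample.
- $Y:=\sum_Qg(N_Q)$, with $g$ from Lemma 12. Here $N_Q$ is the number of sampled partners of the highest negative sample point over $Q$, and $N_Q:=0$ if there is no such point.

We reject if $Z>20n\delta$ or $Y>2n\delta$.

Given the negative points, $N_Q$ is Poisson with some mean $w$. Then $\mathbb P(N_Q\ge1)\le\min\{1,w\}\le18G(w)$, conditionally on those points. Hence $\mathbb E\,g(N_Q)^2\le18\cdot2^{8L}\,\mathbb E\,g(N_Q)$. Each $N_Q$ is independent of all but boundedly many of the others. Therefore, for every $P$,
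$$\operatorname{Var}Y\lesssim2^{8L}\,\mathbb EY.\tag{13}$$

*Under $H_0$.* Suppose a negative point $x$ has a partner $x'$, both labelled by $h_b$. The line segment from $x$ to $(z',x_d+2\varepsilon)$ meets the graph and has length at most $\sqrt{20}\,\varepsilon$. So $x\in B^b_{5\varepsilon}$. Sample points in $V_0$ also lie in this tube, and thus $\mathbb EZ\le n\delta$.

Since $G(0)=0$ and $G\le1$, the mean $\mathbb E\,g(N_Q)$ is at most the probability that some sample point over $Q$ lies in the tube. Thus $\mathbb EY\le n\delta$. By (12), (13) and the inequalities of Markov and Chebyshev, the test rejects with probability at most $0.1$ for large $c_3$.

*Under $H_1$.* By continuity, we can choose $u_Q\in\mathbb R$ so that the sets
$$S_Q^-:=\{(x,0)\mid z\in Q,\ x_d\ge u_Q\},\qquad S_Q^+:=\{(x,1)\mid\operatorname{dist}(z,Q)\le3\varepsilon,\ x_d\le u_Q+2\varepsilon\}$$
have the same probability $w_Q$. Every point of $S_Q^+$ is a partner of every point of $S_Q^-$.

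Let $0\le\chi_Q\le1$ be Lipschitz, equal to $1$ within distance $\varepsilon$ of $Q$ and equal to $0$ beyond distance $2\varepsilon$. The function
$$b:=\min\left\{1,\ \max_Q\,(u_Q+\varepsilon)_+\chi_Q\right\}$$
belongs to $\mathcal H_\alpha$. By Remark 1(a), it $\varepsilon$-separates every point outside $V_0\cup\bigcup_Q(S_Q^-\cup S_Q^+)$. Hence
$$\eta\le P(V_0)+2\sum_Qw_Q.\tag{14}$$
Let $V$ be the union of $V_0$ and the sets $S_Q^-$ with $nw_Q>10$. There are two cases.

- Suppose $P(V)\ge\eta/4$. The number of sample points in $V$ is Poisson with mean $nP(V)$, which is large by (12). The expected number of these not counted by $Z$ is at most $e^{-10}nP(V)$. For small $\kappa$, we get $Z\ge n\eta/8>20n\delta$ with probability at least $0.9$.

- Suppose $P(V)<\eta/4$. By (14), the weights with $nw_Q\le10$ sum to at least $\eta/8$. Those that also satisfy $w_Q\ge\eta/(16M)$ sum to at least $\eta/16$. Thus
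$$\mathbb EY\ge\sum_Q(1-e^{-nw_Q})\,G(nw_Q)\gtrsim n\eta\min\{1,Ln\eta/M\}=n\eta\min\{1,c_3\kappa\}.$$
For large $c_3$ and small $\kappa$, this gives $\mathbb EY\ge4n\delta$. By (12) and (13), $Y>2n\delta$ with probability at least $0.9$.

This proves (5). ∎

### C.2 Barron class

The upper bound follows from Lemma 13, Remark 2 and Theorem 5 i).

For the lower bound, let $c_1$ be the constant of Lemma 10 for $r=1$. Choose an even integer $M$ and redefine $m:=(M/2)^k$. By Lemma 13, we can arrange that $m\asymp\varepsilon^{-p}$ and that $\mathcal B_K$ has an $(\varepsilon/4)$-net of size at most $e^{m/(32c_1)}$. Note that $M\sqrt m\asymp1/\varepsilon$. Let $z_1,\dots,z_m$ be the points of $\{1,3,\dots,M-1\}^k/M$.

Draw independent uniform signs $\beta_j$. Place one site at $(z_j,1/4+\beta_j\varepsilon/2)$, with label $(1+\beta_j)/2$. Independently of the signs, draw weights $W_j$ from Lemma 10 with $r=1$, a small constant $a$, and $L:=\lceil\log_2(10c_1m)\rceil$. Define $R$, $\nu$ and $P$ as in Section B.1.

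The constant boundary $1/4$ shows that $P\in\mathcal P_{\mathcal B_K}$. As before, (8) holds with probability at least $0.95$, and the two mixed processes have distance at most $0.1$.

**The alternative.** Under $\pi_1$, the set $J:=\{j\mid W_j=\lambda\}$ has at least $m/(2c_1)$ elements with probability tending to $1$. If $b$ $\varepsilon$-separates some point of ball $j$, then $\beta_j(1/4-b(z_j))>3\varepsilon/8$. The nearest net element $b'$ then satisfies $\beta_j(1/4-b'(z_j))>0$.

For fixed $b'$, Hoeffding's inequality shows that this holds for more than three quarters of $J$ with probability at most $e^{-|J|/8}$. Take a union bound over the net. With probability tending to $1$, every $E_\varepsilon^b$ contains at least $m/(8c_1)$ labelled balls of weight $\lambda$. Together with (8), this gives $\Delta_P(\varepsilon)\ge m\lambda/(16c_1R)=\eta$ with probability at least $0.9$.

**The null.** Fix $\varphi\in C_c^\infty((-1,1)^k)$ with $0\le\varphi\le1=\varphi(0)$, and let
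$$f(z):=\sum_{j:\,W_j>0}\beta_j\varphi(M(z-z_j)).$$
Under $\pi_0$, this sum has at most $20c_1am$ terms with probability at least $0.95$. The vectors $Mz_j$ are distinct and have integer entries. Substitute $\xi=M\zeta$ and apply Cauchy–Schwarz and Parseval on each period cube. Since $\hat\varphi$ decays rapidly, we get
$$\int\|\xi\|_1|\hat f(\xi)|\,d\xi=M\int\|\zeta\|_1|\hat\varphi(\zeta)|\,\Big|\sum_{j:\,W_j>0}\beta_je^{-iMz_j\cdot\zeta}\Big|\,d\zeta\lesssim M\sqrt{am}\lesssim\frac{\sqrt a}\varepsilon.$$

Thus $b:=1/4-vf$ has Fourier moment $O(A\sqrt a)$, which is at most $1$ for a suitable constant $a$. Since $b(0)=1/4$, we have $b\in\mathcal B_K$, and $b$ is $1$-Lipschitz. It $(2A\varepsilon)$-separates all sites of positive weight. So (9) holds for this $b$ with $\delta=0$, with probability at least $0.9$.

Lemma 11 gives $\mathcal N(\mathcal B_K)\gtrsim m\lambda/\eta\asymp m/(\eta\log m)$. ∎

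### C.3 Convex-Lipschitz class

**Complexity.** By the theorem of Bronshtein (1976), $\mathcal C_K$ has a uniform $\varepsilon$-net of log-cardinality $O(\varepsilon^{-k/2})$; see also Guntuboyina and Sen (2013). Remark 2 gives C2.

**Helly number.** We prove C3 with $r=d+1$. Suppose every subset of at most $d+1$ points of a finite set $S$ can be $t$-separated. The zero function then $t$-separates all positive points of $S$. Since $\mathcal C_K$ is closed under maxima, it suffices to treat one negative point together with all the positive points. We may assume there are more than $d$ of the latter.

Let $D$ and $D_i$ be the balls of Remark 1(a) about the negative point and the positive points. For $g\in\mathbb R^k$, put
$$a_g(z):=g\cdot z+\max_{(z',s)\in D}(s-g\cdot z').$$
For fixed $z$, this is convex in $g$. Hence the following sets are convex:
$$G_i:=\{g\in\mathbb R^k\mid |g|\le K,\ \ a_g<1\text{ on }[0,1]^k,\ \ a_g(z)<s\text{ for all }(z,s)\in D_i\}.$$

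Suppose $b$ $t$-separates the negative point and $d$ positive points. Extend $b$ to a convex $K$-Lipschitz function on $\mathbb R^k$, and strictly separate its epigraph from the compact convex set $D$. This gives an affine minorant of $b$ on $\mathbb R^k$ that lies strictly above $D$. Its slope $g$ satisfies $|g|\le K$ and $a_g<b$. So $g$ belongs to the corresponding $d$ sets $G_i$.

Since $d=k+1$, Helly's theorem gives a point $g$ in all the $G_i$. By compactness, for small $s>0$ the function $\max\{a_g+s,0\}$ belongs to $\mathcal C_K$ and $t$-separates all the points.

**Construction.** Let
$$q(z):=\frac14+\frac{|z-(\frac12,\dots,\frac12)|^2}{2k},\qquad\rho:=2k\sqrt v.$$
On $[0,1]^k$, we have $1/4\le q\le3/8$ and $|\nabla q|\le1/2$. Choose $\asymp\varepsilon^{-k/2}$ points $z_j\in[1/4,3/4]^k$ at mutual distance at least $3\rho$. The function
$$\ell_j(z):=q(z)+\frac{\rho^2-|z-z_j|^2}{2k}$$
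is affine, with slope $\nabla q(z_j)$. Let $u_1,\dots,u_d\in\mathbb R^k$ be the unit vertices of a regular simplex, so that $\sum_iu_i=0$ and $u_i\cdot u_l=-1/k$ for $i\ne l$.

Cell $j$ has $d$ positive sites over the points $z_j+\rho u_i$, each $\varepsilon/2$ above $\ell_j$. It has one negative site over $z_j$, at $\varepsilon/2$ below $\ell_j$. A function that $(\varepsilon/2)$-separates the cell lies below $\ell_j$ at all vertices and above $\ell_j$ at their barycentre. It cannot be convex, which gives the obstruction property.

Given $U$, define affine functions $f_j$ as follows.

- If $U$ contains the whole cell, let $f_j:=\ell_j$.
- If $U$ omits the negative site, let $f_j:=0$.
- Otherwise, choose an omitted positive site $i$ and let $f_j(z):=\ell_j(z)+v+2kv\,u_i\cdot(z-z_j)/\rho$.

Set $b_U:=\max\{q-v,\max_jf_j\}$. Since $\rho^2/(2k)=2kv$, in the first and third cases we have
$$f_j(z)-(q(z)-v)\le2kv\,(2+s-s^2)\qquad\text{whenever }|z-z_j|=s\rho.$$
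The right-hand side is $O(\varepsilon)$ from above for all $s$, and it is nonpositive for $s\ge2$. Thus, for small $\varepsilon$, the function $b_U$ is convex and $1$-Lipschitz with values in $[0,1/2]$. Over the sites of cell $j$ it equals $\max\{q-v,f_j\}$.

In a complete cell, $b_U=\ell_j$ over every site, so the vertical gaps are $\varepsilon/2$. In any other cell, $b_U=\ell_j-v$ over each retained positive site and $b_U=\ell_j+v$ over a retained negative site. This proves the removal property.

Theorems 4 and 5 with $r=d+1$ give iii). ∎

## D Proof of Corollary 7

**Upper bound.** Take $A=5$. For $j\ge1$, let
$$t_j:=2^j\varepsilon,\qquad\eta_j:=C'(t_j/2)^\gamma,\qquad\delta_j:=C(5t_j)^\gamma.$$
Consider only the indices with $\eta_j\le1$. For large $C'$, these scales and the tolerance $10^\gamma C/C'$ are small enough for Corollary 6.

Condition C1 implies $H_0$ in (1) with parameters $(t_j,\delta_j)$ for every $j$. Since $\Delta_P$ is nondecreasing, the alternative implies $\Delta_P(t_j)\ge\eta_j$ for some $j$. Repeat the $j$-th test $O(j)$ times and take a majority, so that its error is at most $2^{-j-2}$. Reject if any of these tests rejects.

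The total error is at most $1/4$, and the sample size is
$$\lesssim\sum_jj\,t_j^{-(\gamma+p)}\lesssim\varepsilon^{-(\gamma+p)}.$$
For $\mathcal H_\alpha$, estimate (5) divides the $j$-th term by $\log(1/t_j)\gtrsim\log(1/\varepsilon)/j$. The sum therefore gains a factor $1/\log(1/\varepsilon)$.

**Lower bound.** Take $\eta:=C'\varepsilon^\gamma$ and $\delta:=C(\varepsilon/8)^\gamma$. The constant $c_2$ in (9) does not depend on $A$, so we may choose $A\ge5$ with $CA^\gamma\ge c_2C'$. Then (9) implies $\mu(B_t^b)\le Ct^\gamma$ for $t\le1/4$. For $t>1/4$ this inequality holds because $C\ge4^\gamma$.

Thus the null priors used for Corollary 6 satisfy C1 with probability at least $0.9$. The alternative priors satisfy $\Delta_P(\varepsilon)\ge C'\varepsilon^\gamma$ with probability at least $0.9$. The tolerance is a positive constant, so the same applications of Lemma 11 give
$$\mathcal N_\gamma(\varepsilon)\gtrsim\frac{\varepsilon^{-p}}{\eta\log(1/\varepsilon)}\asymp\frac{\varepsilon^{-(\gamma+p)}}{\log(1/\varepsilon)}.\qquad∎$$
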